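# Separable cubic models in Euclidean trust regions: local minimizers and global solution

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable-norm methods of Martínez and Raydan use a cubic model that is separable in the eigenbasis of the Hessian, and they change the norm at each iteration so that the subproblem splits into scalar problems. We ask whether the change of norm is needed. We prove that a separable cubic in $n$ variables has $O(n)$ strict local minimizers in a Euclidean ball centered at the origin, and that $2n-1$ can occur. For rational data, a point whose value is within $\delta$ of the global minimum can be computed in time polynomial in the input length and $\log(1/\delta)$, also with Euclidean cubic or quartic regularization. The same task is NP-hard in the $\ell_p$ ball for every positive integer $p\ne2$, and for separable quartics in the Euclidean ball.

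**Keywords** Cubic modeling · Trust-region subproblem · Local minimizers · Global optimization · Computational complexity

## 1 Introduction

This paper is about the problem

$$\text{Minimize } m(v)=\sum_{i=1}^n\Big(g_iv_i+\frac12d_iv_i^2+\frac13\rho_iv_i^3\Big)\ \text{ subject to }\ \|v\|_p\le\Delta, \tag{1}$$

where $\Delta>0$ and the coefficients have arbitrary signs. We write $\|\cdot\|$ for $\|\cdot\|_2$.

Martínez and Raydan [12,13] proposed $m$ as a model for unconstrained minimization. The $v_i$ are the coordinates of the step in an orthonormal eigenbasis of the Hessian, the $d_i$ are the eigenvalues, and the $\rho_i$ come from secant estimates of third derivatives. In [12] the step is controlled by $\|v\|_\infty$, and in [13] a term $\sigma\|v\|_3^3$ is added. These norms rotate with the eigenbasis, and they reduce the subproblem to $n$ scalar ones. It is natural to ask what happens if one keeps the model but returns to the Euclidean norm, which couples the variables.

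For $\rho=0$ and $p=2$ the answer is classical. Global minimizers are characterized by convexity of the Lagrangian [14], they can be approximated in polynomial time [18], and there is at most one local-nonglobal minimizer [11]. If some $\rho_i\neq0$, however, the Lagrangian is unbounded below for every multiplier. Minimizing a general cubic over a ball is NP-hard [15]. The homogeneous case $g=d=0$ is elementary and familiar from orthogonal tensor decomposition [2].

The closest recent work concerns regularized third-order models. Cartis and Zhu [4] give necessary conditions and sufficient conditions for global optimality, with particular attention to diagonal tensors. These conditions differ in general. They agree, for example, under suitable assumptions when the regularization is strong, or when the Hessian, the tensor and the regularization are all separable. Exactness of sum-of-squares relaxations under sufficient regularization is studied in [5]. Zhou, Liu, Nie and Tang [20] treat cubic terms of the form $\beta\|v\|^3$ by semidefinite programming. Algebraic techniques such as [8] handle functions of a fixed number of quadratics. To our knowledge, neither a polynomial algorithm nor a polynomial bound on the number of strict local minimizers was available for (1) with $p=2$.

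We will show that, for $p=2$, the largest possible number of strict local minimizers is $\Theta(n)$, whereas the box of [12] allows $2^n$. We will also solve the problem globally, to accuracy $\delta$ in value, in polynomial time. Finally we will see that, unless P = NP, no $p\in\{1,2,\dots,\infty\}$ other than $2$ and $\infty$ admits such an algorithm. The case $p=3$ deserves mention. As observed in [13], a regularized step solves a trust-region problem for some radius. For the norm used there, prescribing the radius turns $n$ scalar problems into an NP-hard one.

Section 2 counts the local minimizers. Section 3 presents the algorithm, and Sect. 4 contains the hardness results. Section 5 lists some open questions.

## 2 Local minimizers in a Euclidean trust region

In this section $p=2$. A stationary point $v$ of $m$ on the sphere $\|v\|=\Delta$ has a unique multiplier $\lambda$ such that

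$$g_i+(d_i+\lambda)v_i+\rho_iv_i^2=0,\qquad i=1,\dots,n. \tag{2}$$

The Hessian of the Lagrangian is $H=\operatorname{diag}(h_i)$, where $h_i=d_i+\lambda+2\rho_iv_i$. By (2),

$$h_i^2=q_i(\lambda):=(\lambda+d_i)^2-c_i,\qquad c_i=4\rho_ig_i .$$

Hence, if $\rho_i\ne0$,

$$v_i=v_i^\pm(\lambda):=\frac{-(d_i+\lambda)\pm\sqrt{q_i(\lambda)}}{2\rho_i}, \tag{3}$$

with the sign of $h_i$. The first lemma is standard. Its first assertion, long used in resource allocation [7], leaves only $n+1$ of the $2^n$ sign patterns.

**Lemma 2.1** *Let $\|v\|=\Delta$ and assume (2). If $v$ is a local minimizer on the sphere, at most one $h_i$ is negative.*

*Suppose now that one $h_i$ is negative and the others are positive, and put $\kappa=\sum_iv_i^2/h_i$. If $v$ is a local minimizer on the sphere, then $\kappa\le0$. If $\kappa<0$ and $\lambda>0$, then $v$ is a strict local minimizer of (1).*

*Proof* At a local minimizer on the sphere, $H$ is positive semidefinite on $v^\perp$. This gives the first assertion. If $\kappa\ne0$, the vector $z=H^{-1}v$ lies outside $v^\perp$, is $H$-orthogonal to $v^\perp$, and satisfies $z^THz=\kappa$. By the law of inertia, the restriction of $H$ to $v^\perp$ has a negative direction if $\kappa>0$ and is positive definite if $\kappa<0$. The second-order optimality conditions give the rest. □

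Suppose that every $\rho_i\neq0$. The set $U=\{\lambda: q_i(\lambda)>0\text{ for all }i\}$ has at most $n+1$ components. On $U$ we define the secular functions

$$\psi_j=(v_j^-)^2+\sum_{i\ne j}(v_i^+)^2,\qquad j=1,\dots,n.$$

Differentiating (2), and using the identity $(\mu\sqrt{\mu^2-c})'''=3c^2(\mu^2-c)^{-5/2}$ in the square of (3), we obtain

$$\big((v_i^\pm)^2\big)'=-\frac{2(v_i^\pm)^2}{h_i},\qquad \big((v_i^\pm)^2\big)'''=\mp24w_i,\qquad w_i:=g_i^2q_i^{-5/2}, \tag{4}$$

wherever $q_i>0$. Therefore

$$\psi_j'=-2\kappa,\qquad \psi_j'''=24W_j,\qquad W_j:=w_j-\sum_{i\ne j}w_i. \tag{5}$$

We call the data *generic* if the following conditions hold.

- **(G1)** Every $c_i$ is nonzero, and the $2n$ complex roots of $q_1,\dots,q_n$ are distinct.
- **(G2)** No solution of (2) with $\|v\|=\Delta$ has a vanishing $h_i$, and no $\psi_j$ is identically $\Delta^2$ on a component of $U$.

Given (G1), condition (G2) excludes finitely many values of $\Delta$. So generic data are dense.

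For generic data, a local minimizer on the sphere has *type* $j$ if $h_j<0$, and type $0$ if $H$ is positive definite. It is determined by its type and its multiplier. For type $j\ge1$ we have

$$\lambda\in U,\qquad\psi_j(\lambda)=\Delta^2,\qquad\psi_j'(\lambda)\ge0. \tag{6}$$

A single secular equation may have about $n$ such solutions, as the proof of Theorem 2.2 will show. We must therefore count the solutions of all the equations together. We begin by comparing two minimizers of the same type.

**Lemma 2.2** *Assume that the data are generic.*

(a) *There is at most one minimizer of type $0$.*

(b) *Let $\lambda<\bar\lambda$ be the multipliers of two minimizers of type $j\ge1$. If $k\ne j$ and $q_j,q_k>0$ on $[\lambda,\bar\lambda]$, then $w_j>w_k$ at some point of $(\lambda,\bar\lambda)$.*

*Proof* Let $v,\bar v$ be minimizers of the same type and put $\ell=\bar\lambda-\lambda$. Subtracting their equations (2) gives

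$$(h_i+\bar h_i)(\bar v_i-v_i)=-\ell\,(v_i+\bar v_i). \tag{7}$$

Since $\|v\|=\|\bar v\|$, it follows that $\sum_i(h_i+\bar h_i)(\bar v_i-v_i)^2=0$. This proves (a).

For (b), define

$$T_i=\frac{v_i^2}{h_i}+\frac{\bar v_i^2}{\bar h_i}+\frac{\bar v_i^2-v_i^2}{\ell}=\frac{v_i^2}{h_i}+\frac{\bar v_i^2}{\bar h_i}-\frac{(v_i+\bar v_i)^2}{h_i+\bar h_i},$$

where the equality comes from (7). By Lemma 2.1, $\sum_iT_i\le0$. For $i\ne j$ we have $h_i,\bar h_i>0$, so $T_i\ge0$ by the Cauchy–Schwarz inequality. Thus $T_j+T_k\le0$.

For $i\in\{j,k\}$, let $t$ be the square of the relevant branch (3), which is smooth on $[\lambda,\bar\lambda]$. By (4) and the error formula of the trapezoidal rule,

$$T_i=\frac{t(\bar\lambda)-t(\lambda)}{\ell}-\frac{t'(\lambda)+t'(\bar\lambda)}2=-\frac1{2\ell}\int_\lambda^{\bar\lambda}(x-\lambda)(\bar\lambda-x)\,t'''(x)\,dx .$$

Hence $\int_\lambda^{\bar\lambda}(x-\lambda)(\bar\lambda-x)(w_j-w_k)\,dx\ge0$. By (G1), $w_j-w_k$ does not vanish identically on the interval, and (b) follows. □

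We will use two facts about sequences over $n$ symbols in which adjacent terms differ.

- **(S1)** If there is no subsequence $j,k,j,k$ with $j\neq k$, the length is at most $2n-1$. In particular, the lower envelope of $n$ distinct quadratics has at most $2n-1$ pieces [17].
- **(S2)** If there is no subsequence $j^4k^4j^4k^4$ with $j\ne k$, where powers denote repetition, the length is at most $C_0n$ for an absolute constant $C_0$ [1,10].

Take a finite set of minimizers of nonzero type, listed by nondecreasing multiplier. A *run* is a maximal group of consecutive entries that have the same type and whose multipliers lie in the same component of $U$.

**Lemma 2.3** *For generic data, there are at most $(C_0+1)n$ runs.*

*Proof* Suppose that the list of types contains $j^4k^4j^4k^4$. Each block of four multipliers determines three consecutive intervals. The sets $\{q_j\le0\}$ and $\{q_k\le0\}$ are intervals, possibly empty, that contain no multiplier. So each of them meets at most one of the three, and Lemma 2.2(b) applies to a remaining one.

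This produces four increasing points at which

$$w_j^{-2/5}-w_k^{-2/5}=|g_j|^{-4/5}q_j-|g_k|^{-4/5}q_k$$

has strictly alternating signs. That is impossible for a polynomial of degree at most two. By (S2), the list consists of at most $C_0n$ groups of constant type. The component of $U$ changes at most $n$ times. □

A long run forces many sign changes of $W_j$. We will bound them by viewing $w_i$ as a Newtonian potential. When $q_i$ has real roots, the corresponding charge has density

$$\omega_i(x)=\frac{\max\{-q_i(x),0\}^{3/2}}{6\pi\rho_i^2}.$$

Put $\Omega_j=\omega_j-\sum_{i\ne j}\omega_i$ and $E=\{x:\min_iq_i(x)<0\}$. Since $\Omega_j+\Omega_k\le0$ for $j\ne k$, all the other $\Omega_k$ are negative wherever $\Omega_j$ is positive.

**Lemma 2.4** *Under (G1), each $\Omega_j$ has finitely many zeros in $E$, and the sets $\{\Omega_j>0\}$, $j=1,\dots,n$, have at most $20n$ components in total.*

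*Proof* Let $I\subset E$ be an open interval containing no root of any $q_i$. We claim that $\Omega_j$ has at most four zeros in $I$. It has none unless $q_j$ and at least one other $q_i$ are negative on $I$.

In that case, let $a<b$ be the roots of $q_j$ and substitute $x=(a+be^u)/(1+e^u)$. Then $-q_j=(b-a)^2e^u/(1+e^u)^2$. So, for each $i\ne j$ with $q_i<0$ on $I$, the positive function $r=r_i=q_i/q_j$ has the form

$$r(u)=Ae^u+B+Ce^{-u}.$$

By (G1), $r$ is not constant. With $\theta=B^2-4AC$, we have $r''=r-B$ and $r'^2=r^2-2Br+\theta$. Consequently, for any exponent $\alpha$,

$$(r^\alpha)''=\alpha^2r^\alpha-\alpha(2\alpha-1)Br^{\alpha-1}+\alpha(\alpha-1)\theta r^{\alpha-2}.$$

Write $D=d/du$. Applying this formula twice gives

$$\begin{aligned}(D^4-D^2)\,r^{3/2}&=\tfrac9{16}\,r^{-5/2}\big(5r^4-8Br^3+2\theta r^2+\theta^2\big)\\&=\tfrac9{16}\,r^{-5/2}\big(4r^2r'^2+(r^2-\theta)^2\big).\end{aligned}$$

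This is positive, because $r'=0$ and $r^2=\theta$ would imply $r=B$ and then $A=C=0$. Hence $D^4-D^2$ maps

$$\Omega_j/\omega_j=1-\sum_i(\rho_j/\rho_i)^2\,r_i^{3/2}$$

to a negative function, where the sum runs over the indices just considered. Now $D^4-D^2=D^2(D-1)(D+1)$, and $(D\mp1)F=e^{\pm u}D(e^{\mp u}F)$. Four applications of Rolle's theorem prove the claim.

By (S1), the real roots of the $q_i$ and the breakpoints of the lower envelope of the quadratics $|\rho_i|^{-4/3}q_i$ cut $E$ into at most $4n$ intervals. On each of them, $\Omega_j$ can be positive only for the index $j$ attaining the envelope. By the claim, its positivity set there has at most five components. □

The next lemma is the core of the count. Axially symmetric potentials are a classical tool [19], and a related use of the heat equation to count zeros of Gaussian mixtures appears in [9].

**Lemma 2.5** *Assume (G1). For $s=1,\dots,N$, let $j_s$ be an index and let $a_s<\xi_s<b_s$ satisfy $[a_s,b_s]\subset U$ and*

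$$W_{j_s}(a_s)>0,\qquad W_{j_s}(\xi_s)<0,\qquad W_{j_s}(b_s)>0. \tag{8}$$

*If $b_s\le a_{s+1}$ for all $s<N$, then $N\le43n$.*

*Proof* **Representation.** Identify $\mathbb R$ with the axis $\mathbb R\times\{0\}$ of $\mathbb R^7=\mathbb R\times\mathbb R^6$. The potential $\int\|X-X'\|^{-5}d\nu(X')$ of a compactly supported finite measure $\nu$ is harmonic off its support and tends to zero at infinity.

If $c_i<0$, let $\nu_i$ be the uniform measure of mass $g_i^2$ on the five-dimensional sphere $\{(-d_i,Y):\|Y\|^2=-c_i\}$. If $c_i>0$, let $\nu_i=\omega_i(x)\,dx$ on the axis. In both cases the potential of $\nu_i$ equals $w_i$ on $U$. This is immediate in the first case. In the second it follows from $c_i^2=16\rho_i^2g_i^2$ and Euler's beta integral, in the form

$$\int_{-\sqrt c}^{\sqrt c}\frac{(c-x^2)^{3/2}}{|\mu-x|^5}\,dx=\frac{3\pi}8\,\frac{c^2}{(\mu^2-c)^{5/2}},\qquad\mu^2>c .$$

Remove from $E$ the zeros of all the $\Omega_j$. In each of the finitely many remaining intervals choose a nondegenerate compact subinterval, and restrict the measures on the axis to the union of these subintervals. Let $V_j$ be the potential of the resulting signed measure $\nu_j-\sum_{i\ne j}\nu_i$. If the subintervals are large enough, (8) holds with $V_{j_s}$ in place of $W_{j_s}$.

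**Sources and cells.** Call the spheres and the compact subintervals *sources*. They are pairwise disjoint. On each source, the measure defining $V_j$ has a density of constant sign that is bounded away from zero. When $X$ belongs to a source, the integral of $\|X-X'\|^{-5}$ over that source diverges. By Fatou's lemma, $V_j$ is therefore a continuous map into $[-\infty,+\infty]$, identically $+\infty$ or identically $-\infty$ on each source.

Since $V_j(x,Y)$ depends only on $x$ and $y=\|Y\|$, we regard it as a function on the half-plane $\Pi=\{(x,y):y\ge0\}$. There the spheres become at most $n$ interior points.

Every component of $\{V_j>0\}$ or $\{V_j<0\}$ in $\Pi$ contains a source. Otherwise $V_j$ would be harmonic and nonzero on the corresponding open subset of $\mathbb R^7$, while vanishing on its boundary and at infinity. This contradicts the maximum principle.

Off the sources, $V_j+V_k\le0$ for $j\ne k$. Hence the relatively open sets $\{V_j>0\}$ are pairwise disjoint. Call their components *cells*. Each cell contains a sphere or a subinterval on which some $\Omega_j$ is positive. By Lemma 2.4, there are at most $21n$ cells.

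**Counting.** Two axis points of the same cell can be joined, within the cell, by a simple arc that meets the axis only at its ends. Two such arcs with interlaced ends must intersect. So the sequence of cells containing $a_1,b_1,a_2,b_2,\dots$ has no alternation of length four. By (S1), $a_s$ and $b_s$ lie in different cells for at most $42n$ values of $s$.

For each remaining $s$, join $a_s$ to $b_s$ by such an arc $\gamma_s$, and let $G_s$ be the Jordan domain bounded by $\gamma_s\cup[a_s,b_s]$. Let $K_s$ be the component of $\{V_{j_s}<0\}$ that contains $\xi_s$. It does not meet $\gamma_s$, so $K_s\subset G_s\cup(a_s,b_s)$. It contains a source, and since $(a_s,b_s)\subset U$, that source is one of the interior points.

Finally, the sets $K_s$ are pairwise disjoint. If $s\neq t$ and $j_s=j_t$, they are different components of the same set, because $\xi_t\notin(a_s,b_s)$. If $j_s\ne j_t$, the arcs $\gamma_s,\gamma_t$ are disjoint and so are their base segments, whence $G_s\cap G_t=\emptyset$. Thus at most $n$ values of $s$ remain. □

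We can now assemble the main result, which needs no genericity.

**Theorem 2.1** *There is an absolute constant $C$ such that, for $p=2$, all $g,d,\rho\in\mathbb R^n$ and all $\Delta>0$, problem (1) has at most $Cn$ strict local minimizers.*

*Proof* Take finitely many strict local minimizers. Surround them by small disjoint closed neighborhoods in the ball, so that $m$ is strictly larger on the relative boundary of each than at its center. After a sufficiently small change of the coefficients, each neighborhood still contains a local minimizer. By scaling, the same is true for a small change of $\Delta$. So it suffices to bound any finite set of local minimizers for generic data.

At most one of them is interior, since a univariate cubic has at most one local minimizer. At most one has type $0$. Divide the others into runs, and consider a run of type $j$ with multipliers $\lambda_1<\dots<\lambda_L$, where $L\ge3$.

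By (6) and (G2), $\psi_j$ is analytic and nonconstant on $[\lambda_1,\lambda_L]$, and it takes the same value at all these multipliers. Hence $\psi_j'<0$ somewhere between any two consecutive ones. So $\psi_j'$ is alternately nonnegative and negative at $2L-1$ increasing points.

By two applications of the mean value theorem and (5), $W_j$ has signs $+,-,\dots,+$ at $2L-3$ increasing points of $(\lambda_1,\lambda_L)$. These give $L-2$ triples satisfying (8). The open intervals spanned by different runs are disjoint, so Lemma 2.5 applies to all the triples at once. With Lemma 2.3, the number of minimizers is at most $2+2(C_0+1)n+43n$. □

The order of this bound cannot be improved.

**Theorem 2.2** *For $p=2$ and every $n\ge2$, some instance of (1) has at least $2n-1$ strict local minimizers.*

*Proof* Let $\eta>0$ be small. Take $g_n=\rho_n=-1$, $d_n=0$, and

$$g_i=0,\quad d_i=-2-\eta^{2i},\quad\rho_i=\tfrac12\eta^{3i/2}\quad(i<n),\qquad\Delta^2=1+4\sum_{i<n}\eta^i .$$

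For $\lambda=2+\tau$ with $\tau\ge0$, formula (3) gives

$$(v_n^\pm)^2=1\mp2\sqrt\tau+O(\tau),\qquad(v_i^\pm)^2=4\eta^i\max\{\pm(1-\tau\eta^{-2i}),0\}^2\quad(i<n).$$

Fix $i<n$ and set $\tau=\eta^{2i}\theta$ with $\theta\in[2,5]$. For $k\ne i,n$ we have $(v_k^+)^2-4\eta^k=O(\eta^{i+1})$. Therefore, as $\eta\to0$,

$$\frac{\psi_n-\Delta^2}{\eta^i}\to2\sqrt\theta-4,\qquad\frac{\psi_i-\Delta^2}{\eta^i}\to4(\theta-1)^2-2\sqrt\theta-4$$

in $C^1[2,5]$. Both limits have positive derivative and change sign. By (5) and Lemma 2.1, for small $\eta$ each $i<n$ yields two strict local minimizers, one with $h_n<0$ and one with $h_i<0$. Different values of $i$ give different multipliers.

One more minimizer is $v=(v_i^+(2))_i$, which has norm $\Delta$ and multiplier $2$. Here $h_n=0$, $h_i>0$ for $i<n$, and $v_n=1$. So $H$ is positive definite on $v^\perp$. □

## 3 Solving the model with the Euclidean norm

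At little extra cost, we allow regularization and a nonseparable term of low rank. Consider

$$\text{Minimize }F(v)=m(v)+P(Av)+\sigma\|v\|^r\ \text{ subject to }\ \|v\|\le\Delta, \tag{9}$$

where $A$ is a $k\times n$ matrix, $P$ is a polynomial of degree at most three, $\sigma\ge0$ and $r\in\{3,4\}$. Problem (1) with $p=2$ is the case $k=\sigma=0$. A *$\delta$-solution* is a feasible point whose value exceeds the minimum by at most $\delta$.

After scaling, we may assume that $\Delta=1$. Let $M\ge1$ be an upper bound for $r\sigma$, $\|\nabla F(v)\|$ and $\|\nabla P(Av)\|$ on $\|v\|\le2$.

For $y\in\mathbb R^k$, define $q_i(\lambda,y)$ and $v_i^\pm(\lambda,y)$ as in Sect. 2, with $g$ replaced by $g+A^Ty$. For $J\subset\{1,\dots,n\}$, let $v^J(\lambda,y)$ use the minus sign exactly for $i\in J$. Put

$$\Lambda=\{(\lambda,y):0\le\lambda\le2M,\ \|y\|\le M,\ q_i(\lambda,y)\ge0\text{ for all }i\}.$$

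**Lemma 3.1** *Assume that $\Delta=1$ and every $\rho_i\ne0$. Each global minimizer of (9) equals $v^J(\lambda,y)$ for some $(\lambda,y)\in\Lambda$ and some $J$ with $|J|\le k+1$.*

*Proof* At a global minimizer, $\nabla F(v)+\mu v=0$ with $0\le\mu\le M$, and $\nabla^2F(v)+\mu I$ is positive semidefinite on $v^\perp$. Set $y=\nabla P(Av)$ and $\lambda=\mu+r\sigma\|v\|^{r-2}$. Then (2) holds with $g+A^Ty$ in place of $g$, and so does (3).

The quadratic forms of $\nabla^2F(v)+\mu I$ and $\operatorname{diag}(h_i)$ agree on $\ker A\cap v^\perp$, which has codimension at most $k+1$. Hence at most $k+1$ of the $h_i$ are negative. □

Only $k+1$ parameters are left, but eliminating the $n$ square roots could produce polynomials of exponential degree. We avoid this with a dyadic form of Newman's rational approximation [16].

**Lemma 3.2** *For each integer $N\ge3$ one can compute, in time polynomial in $N$, a rational function $S_N$ with rational coefficients and degree $O(N^2)$, whose denominator is positive on $[0,1]$, such that $|S_N(x)-\sqrt x|\le2^{-N}$ on $[0,1]$.*

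*Proof* Let $R(z)=\prod_{i=0}^N(z+2^{-i})^N$, and define

$$S_N(z^2)=z\,\frac{R(z)-R(-z)}{R(z)+R(-z)}.$$

The numerator and the denominator are even polynomials. The denominator has nonnegative coefficients and a positive constant term. With $e=R(-z)/R(z)$, the error at $z\geq 0$ is $2z|e|/(1+e)$.

If $0\le z\le2^{-N}$, then $0\le e\le1$ and the error is at most $z$. If $2^{-N}\le z\le1$, some $2^{-i}$ is within a factor two of $z$. Then $|e|\le3^{-N}$, and the error is at most $3^{1-N}\le2^{-N}$. □

**Algorithm 3.1** The input consists of rational data for (9) and a rational $\delta\in(0,1)$.

**Step 1:** Scale so that $\Delta=1$, and replace each vanishing $\rho_i$ by $\delta/4$. From the coefficients, compute an integer bound $M$ as above and a positive integer $B$ such that $q_i\le B^2$ on $\Lambda$ for all $i$. Set $\theta=\delta/(10M)$.

**Step 2:** Take the least $N\ge3$ with $nB2^{-N}\le\theta\min_i|\rho_i|$. Define $\tilde v^J$ by replacing each $\sqrt{q_i}$ in $v^J$ with $B\,S_N(q_i/B^2)$.

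**Step 3:** Find $J,\lambda,y$ that solve, with error at most $\theta$ in the value, the problem

$$\text{Minimize }F(\tilde v^J(\lambda,y))\ \text{ subject to }\ |J|\le k+1,\ \ (\lambda,y)\in\Lambda,\ \ \|\tilde v^J(\lambda,y)\|\le1+\theta. \tag{10}$$

**Step 4:** Compute a rational $z$ with $\|z-\tilde v^J(\lambda,y)\|\le\theta$. Return $z/(1+2\theta)$, scaled back to the original radius.

For Steps 3 and 4 we use a standard result [3, Chapter 13]. When the number of variables is fixed, real solvability of a system of polynomial equations and inequalities with rational coefficients can be decided in time polynomial in the number, degrees and bit sizes of the polynomials. Within the same bound one obtains an exact algebraic representation of a solution, if there is one. Rational functions defined at that solution can then be evaluated to any given number of bits in polynomial time.

**Theorem 3.1** *For every fixed $k\ge0$ and rational data, Algorithm 3.1 computes a rational $\delta$-solution of (9) in time polynomial in the input length and $\log(1/\delta)$.*

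*Proof* Step 1 changes $F$ by at most $\delta/12$ on the unit ball. Let $F^*$ be the minimum of the modified problem. By Lemma 3.2, $\|\tilde v^J-v^J\|\le\theta$ on $\Lambda$. By Lemma 3.1, problem (10) is therefore feasible, with optimal value at most $F^*+M\theta$.

The point $z/(1+2\theta)$ is feasible and lies within $3\theta$ of the point found at Step 3. Its value is at most $F^*+5M\theta=F^*+\delta/2$. So it gives a $\delta$-solution of the original problem.

It remains to bound the work. There are $O(n^{k+1})$ sets $J$. For each of them, introduce a variable $s\ge0$ with $s^2=\|\tilde v^J\|^2$, and clear the positive denominators. Whether (10) has a feasible point with value at most a given rational number is then decided by a system of $O(n)$ polynomial conditions in $k+2$ variables. The degrees are $O(nN^2)$ and the bit sizes are polynomial. Since $|F(v)-F(0)|\le2M$ for $\|v\|\le2$, Step 3 requires $O(\log(M/\theta))$ bisection steps. □

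*Remark* If $r=4$ and $\sigma>0$, all unconstrained global minimizers of $F$ lie in a ball whose radius has polynomial bit size and is computable from the coefficients. So the constraint in (9) may be dropped. Theorem 3.1 then covers the quartically regularized models of [4] whose Hessian and tensor are given as diagonal plus terms of fixed rank in a common orthonormal basis, for every rational $\sigma>0$.

## 4 Other norms and quartic models

For $p=2$, each scalar Lagrangian is a cubic, so it cannot have two wells. For other values of $p$ it can, and the choice between wells encodes the NP-complete Partition problem [6]. That problem asks whether positive integers $a_1,\dots,a_n$ with even sum $2b$ have a subfamily with sum $b$. Below we allow irrelevant constant terms in $m$.

**Lemma 4.1** *Let $p\ge2$ be an integer. There are a rational $\gamma\in(0,1]$ and a polynomial $\varphi$ with rational coefficients, of degree at most three if $p\ge3$ and of degree four if $p=2$, such that $\Phi(z)=|z|^p+\varphi(z)$ vanishes at $-1$ and $2$ and*

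$$\Phi(z)\ge\gamma\min\{1,(z+1)^2,(z-2)^2\}\quad\text{for all }z\in\mathbb R.$$

*Proof* By compactness, it suffices that $\Phi$ vanish at $-1$ and $2$ with positive second derivative, be positive elsewhere, and tend to infinity with $|z|$.

For $p=2$, take $\Phi=(z+1)^2(z-2)^2$. For $p=3$, take $\varphi=(-13z^3-48z^2+24z+32)/27$, so that

$$\Phi=\tfrac2{27}(z-2)^2(7z+4)\ \ (z\ge0),\qquad\Phi=\tfrac8{27}(z+1)^2(4-5z)\ \ (z\le0).$$

For $p\ge4$, let $-\varphi$ be the cubic Hermite interpolant of $f(z)=|z|^p$ at $-1$ and $2$. Then $\Phi(z)=f[-1,-1,2,2,z]\,(z+1)^2(z-2)^2$. The divided difference is continuous and positive, because $f\in C^4$ and $f''''>0$ away from zero. Also, $\Phi\to\infty$ since $p>3$. □

**Theorem 4.1** *Fix a positive integer $p\ne2$. Computing a $\delta$-solution of (1), with the data and $\delta$ given as rational numbers in binary, is NP-hard. The same holds for $p=2$ if $m$ is allowed to be a separable quartic.*

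*Proof* Take an instance of Partition, and suppose first that $p\ge2$. Set

$$\tau=\frac1{4p3^pb},\qquad\delta=\frac{\gamma\tau^2}4,\qquad K=(2^p+1)b.$$

By bisection, compute positive rationals $s_i$ and $\Delta$ such that

$$a_i\le s_i^p\le a_i+\frac{\delta}{2^{p+1}n},\qquad K+\frac\delta2\le\Delta^p\le K+\delta .$$

Define

$$m(v)=\sum_is_i^p\varphi(v_i/s_i)=\sum_is_i^p\Phi(v_i/s_i)-\|v\|_p^p .$$

For an index set $I$, let $v^I_i=2s_i$ if $i\in I$, and $v^I_i=-s_i$ otherwise. Then $K_I\le\|v^I\|_p^p\le K_I+\delta/2$, where $K_I=2b+(2^p-1)\sum_{i\in I}a_i$. The integer $K_I$ equals $K$ exactly when $I$ solves the instance. In that case $v^I$ is feasible and $m(v^I)\le-K$.

Suppose that the instance has no solution, and let $v$ be feasible. If some $v_i/s_i$ is at distance at least $\tau$ from $\{-1,2\}$, then $m(v)\ge\gamma\tau^2-K-\delta=-K+3\delta$. Otherwise, for some $I$,

$$\big|\,\|v\|_p^p-\|v^I\|_p^p\big|\le p3^{p-1}\tau\sum_is_i^p\le\tfrac14 .$$

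Feasibility gives $K_I<K+1$, so $K_I\le K-1$. Hence $m(v)\ge-K+\frac12\ge-K+3\delta$. Thus a $\delta$-solution has value at most $-K+\delta$ if and only if the instance is solvable.

For $p=1$, take $\Delta=b$ and

$$m(v)=\sum_i\Big(\frac{v_i(v_i-a_i)^2}{9b^2}-v_i\Big)=\sum_i\Phi_i(v_i)-\|v\|_1 .$$

Here $\Phi_i(z)=z(z-a_i)^2/(9b^2)$ for $z\ge0$, and $\Phi_i(z)\ge|z|$ for $-b\le z\le0$. If the instance is solvable, the minimum is $-b$.

If it is not, let $\tau=1/(2n)$ and let $v$ be feasible. Either some $v_i$ is at distance at least $\tau$ from $\{0,a_i\}$, or $\|v\|_1$ is within $1/2$ of an integer other than $b$ and hence is at most $b-1/2$. In both cases $m(v)\ge-b+\tau^3/(9b^2)$. So $\delta=\tau^3/(18b^2)$ distinguishes the two situations. □

## 5 Final remarks

The separable cubic model of [12,13] does not need a variable norm in order to be globally solvable in polynomial time. For the higher-order separable models discussed in those papers the situation is different: Theorem 4.1 shows that a Euclidean trust region is already intractable in degree four, unless P = NP. Our reductions use Partition, so they concern high accuracy and do not exclude running times polynomial in $1/\delta$ and the magnitude of the data.

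Algorithm 3.1 was designed to prove a complexity bound, and we have not tested it numerically. A practical method for (1) would probably work directly with the secular equations (6), in the spirit of [14].

The constant in Theorem 2.1 has not been optimized. We do not know whether $2n-1$ is the exact maximum for $n\ge2$. We have also left aside noninteger values of $p$.

## References

1. Adamec, R., Klazar, M., Valtr, P.: Generalized Davenport–Schinzel sequences with linear upper bound. Discrete Math. **108**, 219–229 (1992)
2. Anandkumar, A., Ge, R., Hsu, D., Kakade, S.M., Telgarsky, M.: Tensor decompositions for learning latent variable models. J. Mach. Learn. Res. **15**, 2773–2832 (2014)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
4. Cartis, C., Zhu, W.: Global optimality characterizations and algorithms for minimizing quartically-regularized third-order Taylor polynomials. arXiv:2504.20259 (2025, revised 2026)
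5. Cartis, C., Zhu, W.: When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697 (2026)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
7. Ginsberg, W.: The multiplant firm with increasing returns to scale. J. Econ. Theory **9**, 283–292 (1974)
8. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. **14**, 20–52 (2005)
9. Kalai, A.T., Moitra, A., Valiant, G.: Efficiently learning mixtures of two Gaussians. In: Proceedings of STOC 2010, pp. 553–562 (2010)
10. Klazar, M.: A linear upper bound in extremal theory of sequences. J. Comb. Theory Ser. A **68**, 454–464 (1994)
11. Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. **4**, 159–176 (1994)
12. Martínez, J.M., Raydan, M.: Separable cubic modeling and a trust-region strategy for unconstrained minimization with impact in global optimization. J. Glob. Optim. **63**, 319–342 (2015)
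13. Martínez, J.M., Raydan, M.: Cubic-regularization counterpart of a variable-norm trust-region method for unconstrained minimization. J. Glob. Optim. **68**, 367–385 (2017)
14. Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM J. Sci. Stat. Comput. **4**, 553–572 (1983)
15. Nesterov, Y.: Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71 (2003)
16. Newman, D.J.: Rational approximation to $|x|$. Mich. Math. J. **11**, 11–14 (1964)
17. Sharir, M., Agarwal, P.K.: Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press, Cambridge (1995)
18. Vavasis, S.A., Zippel, R.: Proving polynomial-time for sphere-constrained quadratic programming. Technical Report 90-1182, Cornell University (1990)
19. Weinstein, A.: Generalized axially symmetric potential theory. Bull. Am. Math. Soc. **59**, 20–38 (1953)
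20. Zhou, J., Liu, X., Nie, J., Tang, X.: A tight SDP relaxation for the cubic-quartic regularization problem. arXiv:2511.00168 (2025)
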